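\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\fvct}{\operatorname{fvct}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\emin}{\epsilon_{\min}}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\begin{document}
\title{Eventually Constant Topology Is Generically Necessary for Convergence in the Heterogeneous Hegselmann--Krause Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the heterogeneous Hegselmann--Krause model, in which each of $n$ agents repeatedly averages the real opinions that lie within its own positive confidence bound. Mirtabatabaei and Bullo proved that a trajectory converges under constant topology once it enters a certain neighborhood of an equilibrium. Recent examples show that a trajectory may fail to converge, or may converge while its topology switches forever. We prove that, for any bounds and all initial opinions outside a countable union of hyperplanes, their sufficient condition is also necessary: it is equivalent to convergence, and to eventually constant topology. Next, we prove that every convergent trajectory, switching or not, converges exponentially after a transient, with time constant at most $96\kappa n^3$, where $\kappa$ is the ratio of the largest bound to the smallest. This order is optimal for $n\ge100$ and $1<\kappa\le3^{n/100}$. Finally, we show that eventually constant topology does not generically imply monotonic convergence. For an open set of data with $312$ agents, the topology is constant after one step and every open-minded agent oscillates around its limit forever.
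\end{abstract}

\section{Introduction}
``Heterogeneous Hegselmann-Krause dynamics need not converge'' \cite{ET}. When individuals differ in how far they are willing to listen, their opinions and their network can keep changing each other indefinitely. It is then natural to ask what distinguishes the societies that do settle, and how they approach their final opinions. Averaging models of social influence originate with French \cite{French}. In the model of Hegselmann and Krause (HK) \cite{HK}, the network depends on the state: agents synchronously average the opinions within their confidence bounds.

With one common bound, every trajectory stops in finite time \cite{Dittmer}. The heterogeneous HK (htHK) model \cite{Lorenz} gives each agent its own bound. Convergence is known when the agents either share one bound or never move \cite{CW}, and for positive bounds the extreme opinions stop in finite time \cite{Su}. Mirtabatabaei and Bullo \cite{MB1,MB2} conjectured that the interconnection topology always becomes constant. They proved that it does so if the trajectory enters the \emph{invariant equi-topology neighborhood} of an equilibrium \cite[Theorem III.1]{MB1}, and they gave a second sufficient condition aimed at monotonic convergence \cite[Theorem III.3]{MB1}. They also showed that a convergent trajectory has eventually constant topology if no two limiting opinions differ by exactly the bound of one of the two agents \cite[Lemma 4.8]{MB2}. This last hypothesis concerns the unknown limit.

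The conjecture is now known to be false. Hegarty, Ognissanti and Wedin \cite{HOW1} found a convergent trajectory whose topology switches forever. They also found trajectories that oscillate under constant topology, contrary to \cite[Theorem 6.4]{MB2}. They suggested that both phenomena may be absent for generic initial opinions \cite[Section 6]{HOW1}. Etesami and Touri \cite{ET} then found a periodic trajectory with six agents, and nonconvergence occurs on an open set of data (see the note added to \cite{HOW1}). Cycles in related models are given in \cite{HOW2,PZ}. These cycles leave two questions open. Does a generic \emph{convergent} trajectory have eventually constant topology? Does a generic trajectory with eventually constant topology converge monotonically?

We answer the first question positively and the second negatively, and we determine the worst-case asymptotic rate. The contributions are as follows. (1) We show that the limit of any convergent trajectory is the image of the initial vector under a rational stochastic matrix. We deduce that, outside countably many hyperplanes of initial vectors, the sufficient condition of \cite[Theorem III.1]{MB1} is eventually met by every convergent trajectory. (2) With no genericity assumption, we show that every convergent trajectory eventually converges exponentially, with time constant at most $96\kappa n^3$, where $n$ is the number of agents and $\kappa$ is the ratio of the extreme bounds. We know of no earlier rate that covers all convergent htHK trajectories. (3) We show that the order $\kappa n^3$ is attained on an open set of initial vectors whenever $n\ge100$ and $1<\kappa\le 3^{n/100}$. (4) For generic initial vectors, we obtain a finite test that is necessary and sufficient for the topology to be constant from the start. (5) We construct an open set of initial opinions and bounds, with $312$ agents, on which the topology changes only once and the convergence never becomes monotonic.

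The model and the earlier sufficient condition are recalled in Section~\ref{model}. The results are stated in Section~\ref{results}, and Section~\ref{conclusion} concludes. All proofs are in the Appendix.

\section{Heterogeneous HK Model}\label{model}
Let $n\ge2$ and $r\in\real^n_{>0}$. Write $r_{\min}$ and $r_{\max}$ for the smallest and largest entries of $r$, and set $\kappa=r_{\max}/r_{\min}$. The \emph{proximity digraph} $G_r(y)$ of $y\in\real^n$ has nodes $1,\dots,n$ and out-neighbor sets $\N_i(y)=\{j:|y_i-y_j|\le r_i\}$. The htHK system is
\begin{equation}\label{system}
x(t+1)=A(x(t))x(t),\qquad
a_{ij}(y)=\begin{cases}1/|\N_i(y)|,& j\in\N_i(y),\\ 0,&\text{otherwise.}\end{cases}
\end{equation}
Along a trajectory we abbreviate $G_r(x(t))$, $A(x(t))$ and $\N_i(x(t))$ to $G(t)$, $A(t)$ and $\N_i(t)$. Throughout, $\|\cdot\|$ is the maximum norm and inequalities between vectors are entrywise. There are finitely many matrices $A(y)$. Each is rational and row stochastic, so it does not increase $\|\cdot\|$. Each has a positive diagonal, so its powers converge.

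\subsection{Agents Classification and Equilibria}
We use the terminology of \cite{MB1}. If a directed path leads from $i$ to $j$, then $i$ is a \emph{predecessor} of $j$ and $j$ is a \emph{successor} of $i$. A strongly connected component (SCC) that no edge leaves is a \emph{sink}. A sink of $G_r(y)$ is \emph{closed-minded} if it is complete and \emph{moderate-minded} otherwise. The other SCC's, and their agents, are \emph{open-minded}. The \emph{final value at constant topology} of $y$ is $\fvct(y)=\lim_{t\to\infty}A(y)^ty$. A vector $z$ is an \emph{equilibrium} if $A(z)z=z$.

For $z\in\real^n$, let
\begin{align*}
\epsilon_i(z)&=\tfrac12\min\big\{\big||z_i-z_j|-R\big| : j\ne i,\ R\in\{r_i,r_j\}\big\},\\
\delta_i(z)&=\min\{\epsilon_j(z): j\text{ is a predecessor of }i\text{ in }G_r(z)\}.
\end{align*}
The \emph{invariant equi-topology neighborhood} of $z$ consists of the vectors $y$ such that, for each $i$, either $|y_i-z_i|<\delta_i(z)$ or $y_i=z_i$.

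\begin{theorem}[Mirtabatabaei and Bullo {\cite[Theorem III.1]{MB1}, \cite[Theorem 4.4]{MB2}}]\label{MB}
If $x(0)$ lies in the invariant equi-topology neighborhood of an equilibrium $z$, then $G(t)=G_r(z)$ for all $t\ge0$, and $x(t)\to\fvct(x(0))$.
\end{theorem}

We say that $z$ has a \emph{tie} if $|z_i-z_j|=r_i$ for some $i,j$. Set $\emin(z)=\min_i\epsilon_i(z)$. If $z$ has no tie, then $\emin(z)>0$. In that case the open ball of radius $\emin(z)$ around $z$ lies in the invariant equi-topology neighborhood of $z$, and $G_r$ is constant on this ball.

\subsection{The Tail of a Convergent Trajectory}
\begin{mydef}[Settling time]\label{settle}
Let $x(t)\to z$. An integer $T\ge1$ is a \emph{settling time} if, for every $t\ge T-1$, the digraph $G(t)$ occurs infinitely often along the trajectory, $\|x(t)-z\|<r_{\min}/2$, and for all $i,j$,
\begin{equation}\label{sandwich}
|z_i-z_j|<r_i\quad\Longrightarrow\quad j\in\N_i(t)\quad\Longrightarrow\quad|z_i-z_j|\le r_i .
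\end{equation}
We write $G_\infty$ for the union of the digraphs that occur infinitely often. An agent is \emph{anchored} if it belongs to a sink of $G_\infty$.
\end{mydef}

For a convergent trajectory, every sufficiently large integer is a settling time. The topology may keep switching after $T$, and $z$ need not be an equilibrium.

\begin{proposition}[Properties of the tail]\label{tail}
Let $x(t)\to z$ with settling time $T$. For all $t\ge T$:
\begin{enumerate}
\item\label{tailfix} $A(t)z=z$, and
\item\label{tailanch} $x_i(t)=z_i$ for every anchored agent $i$.
\end{enumerate}
\end{proposition}

\section{Convergence of htHK Systems}\label{results}
We first give the converse of Theorem~\ref{MB}. We then turn to the rate of convergence, and finally to its direction.

\subsection{Convergence and Constant Topology}
The exceptional data are described by an arithmetic condition that involves no knowledge of the trajectory.

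\begin{mydef}[Resonance]
A pair $(y,r)$ is \emph{resonant} if some $r_i$ is a linear combination, with rational coefficients, of the differences $y_j-y_k$.
\end{mydef}

For fixed $r$, the resonant vectors $y$ form a countable union of affine hyperplanes, because $r_i\neq0$. They therefore have Lebesgue measure zero. The same holds for the resonant $r$ when $y$ is fixed. For instance, rational opinions with irrational bounds are never resonant.

\begin{lemma}[Vanishing steps]\label{steps}
An htHK trajectory converges if and only if $x(t+1)-x(t)\to0$.
\end{lemma}

\begin{lemma}[Rational dependence of the limit]\label{rational}
If an htHK trajectory converges to $z$, then $z=Qx(0)$ for some row stochastic matrix $Q$ with rational entries.
\end{lemma}

An infinite product of rational stochastic matrices can have an irrational limit, and there are uncountably many switching sequences. Lemma~\ref{rational} says that countably many linear maps nevertheless account for all htHK limits.

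\begin{theorem}[Necessary and sufficient condition for constant topology and convergence]\label{main}
Consider an htHK trajectory for which $(x(0),r)$ is not resonant. The following statements are equivalent:
\begin{enumerate}
\item\label{m1} $x(t+1)-x(t)\to0$;
\item\label{m2} $x(t)$ converges;
\item\label{m3} $x(t)$ converges to an equilibrium that has no tie;
\item\label{m4} for some $\tau$, $x(\tau)$ lies in the invariant equi-topology neighborhood of an equilibrium;
\item\label{m5} $G(t)$ is constant for all sufficiently large $t$.
\end{enumerate}
If they hold, then all initial opinions and bounds sufficiently close to $(x(0),r)$ generate the same sequence of digraphs, and hence a convergent trajectory.
\end{theorem}

Thus, for every $r$ and every random initial vector with a density, the event that the trajectory converges and the event that Theorem~\ref{MB} eventually applies differ by a null set. Up to a null set, no other sufficient condition can certify more convergent trajectories. The nonresonance assumption cannot be dropped, since the example in \cite[Section 2]{HOW1} satisfies \ref{m2} but not \ref{m5}.

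\subsection{Rate of Convergence}
The next theorem applies to all convergent trajectories, including the resonant ones whose topology switches forever.

\begin{theorem}[Exponential convergence]\label{rate}
Let an htHK trajectory converge to $z$, and let $T$ be a settling time. Then, for all $t\ge s\ge T$,
\[
\|x(t)-z\|\le3\exp\Big(-\frac{t-s}{96\,\kappa n^3}\Big)\|x(s)-z\| .
\]
\end{theorem}

The time $T$ depends on the trajectory, and we do not estimate it. The difficulty in the proof is that a group of agents may stop listening to the others for long periods, during which the matrices $A(t)$ do not contract its error. However, when an agent temporarily loses a neighbor on its right, that neighbor must have a larger signed error than the agent itself. The missing edge thus supplies an inequality that can be used in its place. We combine this observation with the classical method of concave supersolutions for Markov chains.

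\begin{theorem}[Optimality of the rate]\label{sharp}
Let $n\ge100$ and $1<\kappa\le3^{n/100}$. There exist bounds $r\in\real^n_{>0}$ with $r_{\max}/r_{\min}\le\kappa$, a nonempty open set of initial vectors, and $c>0$ such that each trajectory from this set has constant topology and its limit $x(\infty)$ satisfies
\[
\|x(t)-x(\infty)\|\ge c\,\exp\Big(-\frac{2400\,t}{\kappa n^3}\Big)\qquad\text{for all }t\ge1 .
\]
\end{theorem}

In this range, the worst asymptotic time constant among systems with ratio at most $\kappa$ is therefore of order $\kappa n^3$. The construction joins a large cluster to two thin chains. Large clusters joined by a chain were used by Wedin and Hegarty \cite{WH} to slow down the homogeneous model. Here the configuration is an equilibrium, and the spacing of the chains grows geometrically to produce the factor $\kappa$.

The condition in \cite[Theorem III.3]{MB1} consists of the equality $G_r(y)=G_r(\fvct(y))$ and four further requirements. As far as constant topology is concerned, Theorem~\ref{rate} gives an exact test.

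\begin{corollary}[Finite test for constant topology]\label{test}
Let $x(0)=y$ and assume that $z=\fvct(y)$ has no tie, which is the case if $(y,r)$ is not resonant. Set
\[
N=1+\Big\lceil96\,\kappa n^3\log\Big(1+\frac{3\|y-z\|}{\emin(z)}\Big)\Big\rceil .
\]
Then $G(t)=G(0)$ for all $t\ge0$ if and only if $G(t)=G_r(z)$ for $0\le t\le N$.
\end{corollary}

\begin{remark}[Bounded influence]
In the bounded influence model of \cite{MB2}, agent $i$ listens to $j$ when $|y_i-y_j|\le r_j$. Theorem~\ref{MB} is proved in \cite{MB2} for that model too. Theorems~\ref{main} and~\ref{rate} and Corollary~\ref{test} hold for it with the same proofs, once the threshold $r_i$ of each edge $(i,j)$ is replaced by $r_j$.
\end{remark}

\subsection{Monotonic Convergence and Constant Topology}
Following \cite{MB1}, the \emph{per-step convergence factor} of agent $i$ is
\[
k_i(x(t))=\frac{x_i(t+1)-\fvct_i(x(t))}{x_i(t)-\fvct_i(x(t))},
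\]
whenever the denominator is nonzero. Suppose that the topology is eventually constant, with matrix $A$. For an open-minded agent $i$, let $\rho_i\in(0,1)$ be the largest spectral radius of a diagonal block of $A$ that belongs to an open-minded SCC of successors of $i$. An SCC attaining it is a \emph{leader} of $i$.

According to \cite[Theorem III.4]{MB1} and \cite[Theorem 6.4]{MB2}, either $i$ is at its final value or $k_i(x(t))\to\rho_i$, so that its convergence is eventually monotonic. The counterexamples in \cite{HOW1} start from special initial errors, orthogonal to a left Perron vector, and it is suggested there that eventual monotonicity may still hold generically. A standard Perron--Frobenius argument confirms this if the topology never changes.

\begin{proposition}[No change of topology]\label{perron}
For each $n$ there is a finite union of hyperplanes in $\real^n$ with the following property. If $x(0)$ lies outside it and $G(t)=G(0)$ for all $t\ge0$, then $k_i(x(t))\to\rho_i$ for every open-minded agent $i$.
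\end{proposition}

A single change of topology is enough to destroy this conclusion on an open set.

\begin{theorem}[Robust oscillating convergence]\label{spiral}
For $n=312$ there is a nonempty open set of pairs $(x(0),r)\in\real^n\times\real^n_{>0}$ on which:
\begin{enumerate}
\item $G(t)=G(1)$ for all $t\ge1$, so the trajectory converges;
\item $G(1)$ has exactly one open-minded SCC, which consists of eight agents;
\item for each of these agents, $x_i(t)-x_i(\infty)$ changes sign infinitely often, and every real number is a limit point of $k_i(x(t))$.
\end{enumerate}
\end{theorem}

The reason is that averaging matrices can be singular. In the construction, the agents who will be closed-minded listen to the others exactly once. This maps a whole open set of initial vectors into the hyperplane on which the Perron mode vanishes, and a pair of complex eigenvalues then governs the convergence.

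\section{Conclusion}\label{conclusion}
For nonresonant data, an htHK trajectory converges exactly when its topology becomes constant, and exactly when it eventually meets the sufficient condition of Mirtabatabaei and Bullo. Every convergent trajectory has asymptotic time constant $O(\kappa n^3)$, and this order is optimal in the range of Theorem~\ref{sharp}. Eventual monotonicity, in contrast, can fail on an open set of convergent trajectories. We have not tried to minimize the number of agents in Theorem~\ref{spiral}. It would be interesting to find that minimum, and to decide whether Theorems~\ref{sharp} and~\ref{spiral} have analogues under bounded influence.

\appendix
For an adjacency matrix $A$ we write $A^\infty=\lim_{t\to\infty}A^t$.

\begin{proof}[Proof of Proposition~\ref{tail}]
Let $A=A(t)$ with $t\ge T-1$. The equality $x(s+1)=Ax(s)$ holds for infinitely many $s$, and passing to the limit gives $Az=z$. This proves \ref{tailfix}.

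Let $S$ be a sink of $G_\infty$, and let $i\in S$ maximize $z_i$ over $S$. For each $t\ge T-1$, $z_i$ is the average of $z$ over $\N_i(t)\subseteq S$. Hence every out-neighbor of $i$ in $G_\infty$ is also a maximizer, and by strong connectivity $z$ is constant on $S$. Now \eqref{sandwich} gives $\N_j(t)=S$ for all $j\in S$ and $t\ge T-1$. The agents of $S$ therefore agree at time $T$ and never move again, which proves \ref{tailanch}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{steps}]
Necessity is clear. For sufficiency we use a Fej\'er monotonicity argument. The trajectory is bounded, so it has a limit point $z$. Since there are finitely many adjacency matrices, there is $\eta>0$ such that each of them satisfies either $Az=z$ or $\|Az-z\|\ge3\eta$. Choose $t_0$ with $\|x(t_0)-z\|<\eta$ and with $\|x(t+1)-x(t)\|<\eta$ for all $t\ge t_0$. If $t\ge t_0$ and $\|x(t)-z\|<\eta$, then
\[
\|A(t)z-z\|\le2\|x(t)-z\|+\|x(t+1)-x(t)\|<3\eta .
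\]
Hence $A(t)z=z$, and so $\|x(t+1)-z\|\le\|x(t)-z\|$. By induction, $\|x(t)-z\|$ is nonincreasing for $t\ge t_0$. A subsequence tends to zero, so $x(t)\to z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{rational}]
Let $T$ be a settling time, and let $\bar A$ be the arithmetic mean of the finitely many distinct matrices that occur infinitely often. This matrix is rational and row stochastic, and its digraph is $G_\infty$. By Proposition~\ref{tail}, $\bar Az=z$.

Let $S$ be the set of anchored agents and $U$ its complement. Every agent has a path to $S$ in $G_\infty$. Hence, if $U$ is nonempty, the block $\bar A_{UU}$ has spectral radius less than one, and
\[
z_U=(I-\bar A_{UU})^{-1}\bar A_{US}\,z_S .
\]
The matrix on the right is rational and nonnegative. Its rows sum to one because $\bar A_{US}\mathbf1=(I-\bar A_{UU})\mathbf1$. Finally, Proposition~\ref{tail} gives $z_S=x_S(T)$, and $x(T)=A(T-1)\cdots A(0)x(0)$. Composing these maps gives $Q$.
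\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $Q$ be any rational row stochastic matrix. The difference of two rows of $Q$ is a rational vector with sum zero. Thus the difference of two entries of $Qx(0)$ is a rational combination of the numbers $x_j(0)-x_k(0)$. By nonresonance,
\begin{equation}\label{notie}
Qx(0)\text{ has no tie.}
\end{equation}

Statements \ref{m1} and \ref{m2} are equivalent by Lemma~\ref{steps}. Assume \ref{m2}, with limit $z$. By Lemma~\ref{rational} and \eqref{notie}, $z$ has no tie. Hence $A(t)=A(z)$ for large $t$, and passing to the limit in \eqref{system} gives $A(z)z=z$. This is \ref{m3}. Statement \ref{m3} implies \ref{m4} because $x(t)$ enters the open ball of radius $\emin(z)$ around $z$. Statement \ref{m4} implies \ref{m5} by Theorem~\ref{MB}. Statement \ref{m5} implies \ref{m2} because the powers of an adjacency matrix converge.

For the last assertion, put $\epsilon=\emin(z)$ and choose $\tau$ with $\|x(\tau)-z\|<\epsilon/2$. By \eqref{notie}, none of $x(0),\dots,x(\tau)$ has a tie. Hence all data $(x'(0),r')$ close enough to $(x(0),r)$ generate the same digraphs up to time $\tau$, and satisfy $\|x'(\tau)-z\|<\epsilon/2$ and $\|r'-r\|<\epsilon$. Since $\big||z_i-z_j|-r_i\big|\ge2\epsilon$ for $i\ne j$, every $y$ with $\|y-z\|<\epsilon/2$ has $G_{r'}(y)=G_r(z)$. The matrix $A(z)$ maps this ball into itself. Both trajectories therefore have the digraph $G_r(z)$ at all times $t\ge\tau$.
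\end{proof}

\begin{proof}[Proof of Theorem~\ref{rate}]
Rescale opinions and bounds so that $r_{\min}=1$, and put $u(t)=x(t)-z$. For $t\ge T$, Proposition~\ref{tail} gives $u(t+1)=A(t)u(t)$ and
\begin{equation}\label{balance}
\sum_{k\in\N_j(t)}(z_k-z_j)=0\qquad\text{for every }j .
\end{equation}
Fix a weakly connected component $V$ of $G_\infty$. No edge leaves $V$ at times $t\ge T$. Translate the opinions so that $\min_{i\in V}z_i=0$. By \eqref{sandwich}, $0\le z_i\le\kappa n$ on $V$. For $j\in V$ let
\[
B_j=\{l:|z_l-z_j|<1\},\qquad m_j=|B_j|\ge1 .
\]
By \eqref{sandwich}, $B_j\subseteq\N_j(t)\subseteq V$ for $t\ge T$. Call $j$ \emph{far-sighted} if it has an out-neighbor $k$ in $G_\infty$ with $|z_k-z_j|\ge1/2$, and \emph{near-sighted} otherwise.

\smallskip
\emph{1. Near-sighted agents.} Let $i\in V$ be near-sighted. Then $\N_i(t)=B_i$ for $t\ge T$, and $|z_l-z_i|<1/2$ for all $l\in B_i$. Consequently $B_i\subseteq B_j$, and so $m_j\ge m_i$, for every $j\in B_i$.

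Suppose that every $j\in B_i$ is near-sighted. Exchanging the roles of $i$ and $j$ gives $B_j=B_i$ for all these $j$. Then $B_i$ is a sink of $G_\infty$ and $i$ is anchored. Hence, if $i$ is near-sighted and not anchored, $B_i$ contains a far-sighted agent $j$, and $m_j\ge m_i$.

\smallskip
\emph{2. Far-sighted agents.} Let $j\in V$ be far-sighted and $t\ge T$. We claim that at least one of the following holds:
\begin{itemize}
\item[(a)] some $k\in\N_j(t)$ has $|z_k-z_j|\ge1/2$;
\item[(b)] some $k\in V$ has $z_k\ge z_j+1$ and $u_j(t)<u_k(t)$.
\end{itemize}
Suppose that (a) fails. Then $\N_j(t)=B_j$. As $j$ is far-sighted, (a) holds at some time $t'\ge T$, and so $\N_j(t')\supsetneq B_j$. Subtracting the equalities \eqref{balance} at times $t'$ and $t$ shows that the numbers $z_k-z_j$, for $k\in\N_j(t')\setminus B_j$, sum to zero. Each has absolute value at least one. Thus one of these agents $k$ satisfies $1\le z_k-z_j\le r_j$, where the upper bound comes from \eqref{sandwich}.

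Since $\|u(t)\|<1/2$, we have $x_k(t)>x_j(t)$. Since $k\notin\N_j(t)$, it follows that $x_k(t)-x_j(t)>r_j\ge z_k-z_j$. This is (b).

\smallskip
\emph{3. A concave barrier.} Let $\nu(a)$ be the number of $l\in V$ with $|z_l-a|<3/2$, so that $\int_\real\nu\le3n$. For $\xi\ge0$ define
\[
\varphi(\xi)=6\kappa n^2-\int_0^\xi(\xi-a)\,\nu(a)\,da .
\]
This function is continuously differentiable and concave, with $-3n\le\varphi'\le0$. Therefore $\varphi_i:=\varphi(z_i)$ lies in $[3\kappa n^2,6\kappa n^2]$ for $i\in V$. For $j,k\in V$ put
\[
D_{jk}=\varphi_j+\varphi'(z_j)(z_k-z_j)-\varphi_k=\int_{z_j}^{z_k}(z_k-a)\,\nu(a)\,da\ \ge0 .
\]
We have $\nu(a)\ge m_j$ whenever $|a-z_j|\le1/2$. Hence
\begin{equation}\label{gain}
|z_k-z_j|\ge\tfrac12\quad\Longrightarrow\quad D_{jk}\ge m_j\int_0^{1/2}\big(\tfrac12-a\big)\,da=\frac{m_j}8 .
\end{equation}

\smallskip
\emph{4. Contraction in two steps.} Let $M(t)$ be the least $M\ge0$ such that $u_i(t)\le M\varphi_i$ for all $i\in V$. Fix $s\ge T$, write $M=M(s)$, and put $d_i(t)=M\varphi_i-u_i(t)$. By \eqref{balance},
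\begin{equation}\label{deficit}
d_j(t+1)=\frac1{|\N_j(t)|}\sum_{k\in\N_j(t)}\big(d_k(t)+MD_{jk}\big).
\end{equation}
Thus $d(t)\ge0$ for all $t\ge s$. In particular, $M(t)$ is nonincreasing for $t\ge T$.

We claim that every far-sighted $j$ satisfies
\begin{equation}\label{far}
d_j(t+1)\ge\frac{Mm_j}{8n}\qquad\text{for all }t\ge s .
\end{equation}
In case (a), this follows from \eqref{gain} and \eqref{deficit}. In case (b), we have $u_j(t)<u_k(t)\le M\varphi_k$. Using $\varphi'\le0$, $z_k>z_j$ and \eqref{gain}, we get
\[
d_j(t)\ge M(\varphi_j-\varphi_k)\ge MD_{jk}\ge Mm_j/8 .
\]
Since $j\in\N_j(t)$, equation \eqref{deficit} again gives \eqref{far}.

If $i$ is near-sighted and not anchored, take the far-sighted agent $j\in B_i$ from part 1. Then \eqref{deficit} and \eqref{far} give $d_i(s+2)\ge d_j(s+1)/m_i\ge M/(8n)$. If $i$ is anchored, then $d_i(s+2)=M\varphi_i$ by Proposition~\ref{tail}. So $d_i(s+2)\ge M/(8n)$ for every $i\in V$. As $\varphi_i\le6\kappa n^2$,
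\[
M(s+2)\le(1-\gamma)M(s),\qquad\gamma=\frac1{48\kappa n^3}.
\]
Moreover $M(s)\le\|u(s)\|/(3\kappa n^2)$. For $i\in V$ and $t\ge s$ we conclude that
\[
u_i(t)\le2(1-\gamma)^{\lfloor(t-s)/2\rfloor}\|u(s)\|\le3e^{-\gamma(t-s)/2}\|u(s)\| .
\]
This holds for every component $V$. The sequence $-x(t)$ is also a trajectory with settling time $T$, so the same bound holds for $-u_i(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
Let $b\ge0$ be the largest integer with $3^b<\kappa$. Then $b\le n/100$ and $3^b\ge\kappa/3$. Put
\[
L=\lfloor n/10\rfloor\ge\frac n{11},\qquad m=n-22b-4L-4\ge\frac n3,\qquad a=\frac2{m+4},\qquad J=5b+L .
\]

\emph{1. An equilibrium.} Define the gaps $g_1,\dots,g_J$ by listing the five numbers $3^e(1,1,1,2,2)$ for $e=0,\dots,b-1$, followed by $L$ copies of $3^b$. Define the sites $s_0=a$ and $s_k=s_{k-1}+g_k$. Place $m$ agents at $0$. Place two agents at each of $\pm s_0,\dots,\pm s_J$, with a third agent at each site that lies between two gaps of length $2\cdot3^e$. This gives a vector $z$ with $m+4(J+1)+2b=n$ entries.

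Choose $0<\eta<a$ with $(3^b+\eta)/(1-\eta)\le\kappa$. Assign the bound $1$ to the agents at $0$, the bound $g_{k+1}+\eta$ to those at $\pm s_k$ for $k<J$, and the bound $1-\eta$ to those at $\pm s_J$. Then $r_{\max}/r_{\min}\le\kappa$.

We list the other sites that an agent sees, and check that its displacements to its neighbors sum to zero. By symmetry, the nonnegative sites suffice.
\begin{itemize}
\item The site $0$ sees exactly $\pm a$, and the sum is zero.
\item The site $s_0=a$ sees $-a$, $0$ and $s_1=a+1$. The sum is $-4a-ma+2=0$.
\item If $1\le k<J$ and $g_k=g_{k+1}$, then $s_k$ sees $s_{k-1}$ and $s_{k+1}$. Both hold two agents, so the sum is zero. For $k=1$, the site $0$ is out of range because $\eta<a$.
\item If $(g_k,g_{k+1})=3^e(1,2)$, then $s_k$ sees $s_{k-2}$, $s_{k-1}$ and $s_{k+1}$. The sum is $3^e(-2\cdot2-2\cdot1+3\cdot2)=0$.
\item If $(g_k,g_{k+1})=3^e(2,3)$, then $s_k$ sees $s_{k-1}$ and $s_{k+1}$. The sum is $3^e(-3\cdot2+2\cdot3)=0$.
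\item The site $s_J$ sees no other site.
\end{itemize}
All comparisons between distances and bounds are strict. Hence $z$ is an equilibrium with no tie. The only sinks of $G_r(z)$ are the two groups at $\pm s_J$. Write $A=A(z)$.

\smallskip
\emph{2. A slowly decaying vector.} Let $h_i=s_J-|z_i|\ge0$. This vector vanishes exactly on the sinks, so $A^\infty h=0$. An agent at $\pm s_k$ with $k\ge1$ has all its neighbors on its own side of $0$, and therefore $(Ah)_i=h_i$. At the site $0$ we have $h_i-(Ah)_i=4a/(m+4)$, and at $\pm a$ we have $h_i-(Ah)_i=4a/(m+6)$. Both numbers are at most $8/(m+4)^2\le72/n^2$. At these three sites, $h_i\ge L3^b\ge\kappa n/33$. Consequently
\[
Ah\ge\lambda h,\qquad\lambda=1-\frac{2376}{\kappa n^3}\ge\exp\Big(-\frac{2400}{\kappa n^3}\Big),
\]
where the last inequality uses $\kappa n^3\ge10^6$.

\smallskip
\emph{3. The open set.} Fix $\theta>0$ with $\theta\|h\|<\emin(z)$. By Theorem~\ref{MB}, every initial vector $y$ close to $z+\theta h$ generates the constant topology $G_r(z)$. The vector $w(y)=Ay-A^\infty y$ vanishes on the sinks for every $y$, because the sinks are complete. Also $w(z+\theta h)=\theta Ah\ge\theta\lambda h$. By continuity, $w(y)\ge\theta\lambda h/2$ for all $y$ in a neighborhood of $z+\theta h$. For these $y$ and $t\ge1$,
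\[
x(t)-x(\infty)=A^{t-1}w(y)\ge\tfrac12\theta\lambda^th .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{test}]
Let $A=A(y)$. The stochastic matrix $A^\infty$ is the projection onto the kernel of $A-I$ along its range, so it is rational. By \eqref{notie}, $z=A^\infty y$ has no tie when $(y,r)$ is not resonant.

If the topology is constant, then $x(t)\to z$. As $z$ has no tie, the constant digraph is $G_r(z)$.

Conversely, suppose that $G(t)=G_r(z)$ for $0\le t\le N$. Then $A=A(z)$, the vector $z$ is an equilibrium, and $x(N)=A^Ny$. For small $\theta>0$, the sequence $z+\theta A^t(y-z)$ is an htHK trajectory with constant topology, limit $z$ and settling time $1$. Applying Theorem~\ref{rate} to it and dividing by $\theta$ gives
\[
\|A^Ny-z\|\le3\exp\Big(-\frac{N-1}{96\kappa n^3}\Big)\|y-z\|<\emin(z).
\]
Theorem~\ref{MB} therefore applies from time $N$ on.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{perron}]
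Let $A$ be the matrix of a trajectory with constant topology. The agents of each sink tend to a common opinion, so each sink is complete. Its diagonal block thus has no eigenvalues other than $1$ and $0$.

Fix an open-minded agent $i$, and let $R(t)$ be the $i$th row of $A^t-A^\infty$. It is determined by the restriction of $A$ to the successors of $i$. For $t\ge n$, the Jordan form gives $R(t)=\sum_\lambda\lambda^tP_\lambda(t)$. Here the $P_\lambda$ are row vectors of polynomials, and $\lambda$ ranges over the nonzero eigenvalues of the open-minded blocks of this restriction. These blocks are primitive, so each such $\lambda$ equals $\rho_i$ or has smaller modulus.

Let $j$ belong to a leader of $i$. By the Perron--Frobenius theorem, there is $c>0$ such that $R_j(t)=(A^t)_{ij}\ge c\rho_i^t$ for large $t$. Hence $P_{\rho_i}\ne0$. Let $d$ be its degree and $\ell\ne0$ its leading coefficient. Then
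\[
x_i(t)-\fvct_i(x(t))=R(t)x(0)=t^d\rho_i^t\big(\ell x(0)+o(1)\big).
\]
Thus $k_i(x(t))\to\rho_i$ unless $\ell x(0)=0$. There are finitely many pairs $(A,i)$, and hence finitely many such hyperplanes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{spiral}]
We use four groups of \emph{followers} $F_k$ and four groups of \emph{hosts} $H_k$, with the following nominal data. The last row is used in part 2.
\[
\begin{array}{l|cccc|cccc}
 &F_1&F_2&F_3&F_4&H_1&H_2&H_3&H_4\\ \hline
\text{number of agents}&4&2&1&1&152&76&38&38\\
\text{confidence bound}&20&13&200&85&0.5&0.5&0.5&78.5\\
\text{initial opinion}&-18&0&12&96&-18&0&12&174\\
\text{reference opinion}&-12&4&14&92&-18&0&12&172
\end{array}
\]
We show that every pair $(x(0),r)$ sufficiently close to these data has the stated properties. The members of a group are perturbed independently.

Call $F_k\cup H_k$ \emph{block} $k$. The followers form a fraction $1/39$ of each block, and the block sizes are proportional to $(4,2,1,1)$. Let
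\[
I_1=\{1,2\},\quad I_2=\{2,3\},\quad I_3=\{1,2,3,4\},\quad I_4=\{3,4\},\qquad
K=\begin{bmatrix}2/3&1/3&0&0\\0&2/3&1/3&0\\1/2&1/4&1/8&1/8\\0&0&1/2&1/2\end{bmatrix}.
\]
Row $k$ of $K$ converts the four block averages into the average over all agents in the blocks indexed by $I_k$.

\smallskip
\emph{1. The first step.} At the nominal initial opinions, each agent of $H_k$ sees exactly block $k$, and each agent of $F_k$ sees exactly the blocks indexed by $I_k$. There is no tie, so the same holds for nearby data. Let $y\in\real^4$ be the vector of initial block averages. At time $1$, all agents of $H_k$ are at $y_k$ and all agents of $F_k$ are at $(Ky)_k$. Put $v=Ky-y$. For the nominal data,
\begin{equation}\label{nominal}
y=(-18,0,12,172)^T,\qquad Ky=(-12,4,14,92)^T,\qquad Kv=\big(\tfrac{16}3,\tfrac{10}3,-\tfrac{23}4,-39\big)^T .
\end{equation}

\emph{2. Constant topology.} Let $G$ be the digraph in which each agent of $H_k$ sees exactly $H_k$, and each agent of $F_k$ sees exactly the blocks indexed by $I_k$. Its only open-minded SCC consists of the eight followers. If $G$ is used from time $1$ on, the hosts stay at $y$, and the opinions $p(t)\in\real^4$ of the follower groups satisfy
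\[
p(1)=Ky,\qquad p(t+1)=K\big(\tfrac1{39}p(t)+\tfrac{38}{39}y\big).
\]
By induction, for $t\ge1$,
\begin{equation}\label{velocity}
p(t+1)-p(t)=39^{-t}K^tv,\qquad\text{and hence}\qquad\|p(t)-Ky\|\le\|Kv\|/38 .
\end{equation}
Note that $39/38<1.1$. By \eqref{nominal} and \eqref{velocity}, for data close enough to the nominal ones, every follower stays within $1.1$ of its reference opinion for all $t\ge1$. We may also assume that every host is within $0.1$ of its reference opinion and that every bound is within $0.1$ of its nominal value.

The proximity digraph of the reference opinions, with the nominal bounds, is $G$. The table gives the following margins. For followers in different groups, their reference distance differs from the bound of either by at least $3$, which exceeds $1.1+1.1+0.1$. For any other two agents in different groups, the difference is at least $1.5$, which exceeds $1.1+0.1+0.1$. Agents of the same group coincide from time $1$ on. By induction, the actual trajectory has $G(t)=G$ for all $t\ge1$. This proves (i) and (ii).

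\smallskip
\emph{3. Oscillation.} The matrix $K$ is stochastic. It is singular, because its third row is $3/4$ of the first plus $1/4$ of the fourth. Its trace is $47/24$, and its principal minors of order two sum to $43/36$. Its characteristic polynomial is therefore
\[
\lambda(\lambda-1)\Big(\lambda^2-\frac{23}{24}\lambda+\frac{17}{72}\Big).
\]
The roots of the quadratic factor are $\mu=(23+\sqrt{-15})/48$ and $\bar\mu$. Since $Kv=K(K-I)y$, the Cayley--Hamilton theorem shows that the quadratic factor, evaluated at $K$, annihilates $Kv$. Hence there are complex numbers $c_k$ with $(K^tv)_k=\operatorname{Re}(c_k\mu^t)$ for all $t\ge1$. By \eqref{nominal}, every entry of $Kv$ is nonzero for nearby data, so every $c_k$ is nonzero.

Write $\zeta=\mu/39$, and let $\omega\in(0,\pi)$ be its argument. Summing \eqref{velocity} gives, for $t\ge1$,
\[
p_k(t)-p_k(\infty)=-\operatorname{Re}\frac{c_k\zeta^t}{1-\zeta}=\alpha_k|\zeta|^t\cos(t\omega+\beta_k),
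\]
with $\alpha_k>0$ and $\beta_k\in\real$. The rational number $4\cos^2\omega=529/136$ is not an integer, so it is not an algebraic integer. Thus $\omega/\pi$ is irrational, and every tail of the sequence $t\omega+\beta_k$ is dense modulo $2\pi$. The error therefore changes sign infinitely often.

Finally, $\fvct(x(t))=x(\infty)$ for $t\ge1$. The per-step convergence factor of an agent of $F_k$ is thus defined for all but at most one $t\ge1$, and it equals
\[
|\zeta|\big(\cos\omega-\sin\omega\,\tan(t\omega+\beta_k)\big).
\]
Every real number is a limit point of this sequence, which proves (iii).
\end{proof}

\end{document}
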